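\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}

\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\WW{\mathbb{W}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\ov{\bar{v}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{\bf Completing the Zero-Product Property for\\ Second-Order Derivatives of Convex Functions}
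\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} The subgradient graphical derivative of a convex function is positive semidefinite and, as Nghia and Pham recently showed, has a zero-product property. This paper asks which other rules it obeys. We find one more, a limiting form of the zero-product property, and prove that the list is then complete: every closed cone that obeys these rules is the trace of a subgradient graphical derivative on a hyperplane. We characterize the traces of the generalized Hessian and of the strict graphical derivative in the same way, and we determine all possible kernels. We also show that the two conditions of Nghia and Pham for the isolated calmness of the least-squares Lagrange system are always necessary.}
\end{quote}

\section{Introduction}

A signal $x_0$ is often estimated from data $b\approx\Phi x_0$ by solving
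\[
\min_{x\in\XX}\quad \frac{1}{2\mu}\|\Phi x-b\|^2+g(Kx+v),
\]
where $\Phi$ and $K$ are linear operators between Euclidean spaces, $g$ is a proper lower semicontinuous (l.s.c.) convex function, $\mu>0$, and $v$ is a perturbation. Solutions and multipliers are described by the Lagrange system
\begin{equation}\label{eq:Lag}
\widetilde S(b,\mu,v):=\Big\{(x,y)\;\Big|\;\tfrac1\mu\Phi^*(\Phi x-b)+K^*y=0,\ \ y\in\partial g(Kx+v)\Big\}.
\end{equation}
To test its stability, one replaces $\partial g$ by a generalized derivative $H$ and checks whether
\begin{equation}\label{eq:Lin}
\tfrac1\mu\Phi^*\Phi x+K^*y=0,\qquad y\in H(Kx)
\end{equation}
has only the zero solution. For isolated calmness, $H$ is the {\em subgradient graphical derivative} $D\partial g$. For Lipschitz stability, it is the {\em generalized Hessian} $\partial^2g$ or the {\em strict graphical derivative} $D_*\partial g$; see \cite{DR09,RW98}.

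These derivatives are hard to compute, so rules that hold for all convex functions are valuable. The classical rule is positive semidefiniteness: $\la z,w\ra\ge0$ whenever $z\in H(w)$; see \cite{PR98}. Nghia and Pham \cite[Theorem~3.6]{NP26} found a second rule for $H=D\partial g$, the {\em zero-product property}
\begin{equation}\label{eq:ZP}
z\in H(w),\quad\la z,w\ra=0\qquad\Longrightarrow\qquad 0\in H(w),\quad z\in H(0).
\end{equation}
Together, the two rules split \eqref{eq:Lin} into one condition on $x$ and one on $y$. This raises the question of the present paper: {\em are there further rules, and what is the complete list?}

The existing descriptions of these derivatives require some regularity. If $g$ is twice epi-differentiable, then $D\partial g$ is itself a subdifferential mapping \cite[Theorem~13.40]{RW98}. Under quadratic growth, its kernel is a convex tangent cone \cite[Lemma~3.1]{NP26}. If $g^*$ is $\mathcal C^2$-cone reducible, the kernel of $\partial^2g$ is a subspace \cite{SHN26}; see also \cite{CHNS24}. Without regularity, the closest results are \eqref{eq:ZP}, the inequality \cite[Lemma~2.4]{N25} behind it, and the identification of $\Ker D\partial g$ with the kernel of the second subderivative \cite[Theorem~3.3]{NP26}. Realization theorems are known for first-order objects such as the Clarke Jacobian \cite{BF21}. We know of none for the three derivatives above over the class of all convex functions.

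\medskip
{\bf Our Contribution.} There is a further rule, which concerns products that only tend to zero:
\begin{equation}\label{eq:LZP}
z_k\in H(w_k),\quad\la z_k,w_k\ra\to0,\quad(t_kw_k,s_kz_k)\to(w,z)\qquad\Longrightarrow\qquad z\in H(w).
\end{equation}
The sequences $w_k$ and $z_k$ may be unbounded. The rule holds with $s_k,t_k\in[0,1]$ for $D\partial g$, and with $s_k,t_k\in[-1,1]$ for $\partial^2g$ and $D_*\partial g$ (Theorem~\ref{thm:Nec}). It does not follow from \eqref{eq:ZP} and closedness of the graph (Example~\ref{ex:New}).

Our main result, Theorem~\ref{thm:Main}, shows that the list ends here. If $H$ acts on a space containing $\XX$, we call $\gph H\cap(\XX\times\XX)$ its {\em trace} on $\XX$. Among positive semidefinite closed cones $E\subset\XX\times\XX$, the traces that come from convex functions are exactly the following.
\begin{center}
\begin{tabular}{lll}
\hline
Derivative & Condition on $E$ & Dimension that suffices\\
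\hline
$D\partial g$ & \eqref{eq:LZP} with $s_k,t_k\in[0,1]$ & $\dim\XX+1$\\
$\partial^2g$ & \eqref{eq:LZP} with $s_k,t_k\in[-1,1]$ & $2\dim\XX+1$\\
$D_*\partial g$ & \eqref{eq:LZP} with $s_k,t_k\in[-1,1]$, and $E=-E$ & $2\dim\XX+1$\\
\hline
\end{tabular}
\end{center}
The first dimension is optimal, and the other two are optimal up to one. The function can always be taken strictly convex and continuously differentiable.

Two further results need no extra dimension. For $\dim\XX\ge2$, Theorem~\ref{thm:Hull} lists all pairs that $\gph D\partial g$ must contain once it contains a given set. Theorem~\ref{thm:Ker} describes all sets of zero-product pairs and all kernels. It shows in particular that the converse of \eqref{eq:ZP} is false in general. Finally, Theorem~\ref{thm:Lag} answers the question posed before \cite[Corollary~4.10]{NP26}: the two tangent cone conditions given there are necessary for the isolated calmness of \eqref{eq:Lag}, without any qualification condition.

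\section{Preliminaries}

All spaces are Euclidean, and cones contain the origin. We write $T_\Omega$ and $N_\Omega$ for the tangent cone and the limiting normal cone of a set $\Omega$, and $d(\cdot\,;\Omega)$ for the distance to it. The regular and limiting subdifferentials are $\widehat\partial$ and $\partial$; see \cite{RW98}. For $F:\XX\rightrightarrows\XX$ and $(\ox,\ov)\in\gph F$, the graphical derivative, the coderivative, and the strict graphical derivative are defined by
\begin{align*}
z\in DF(\ox|\ov)(w)&\iff(w,z)\in T_{\gph F}(\ox,\ov),\\
z\in D^*F(\ox|\ov)(w)&\iff(z,-w)\in N_{\gph F}(\ox,\ov),\\
z\in D_*F(\ox|\ov)(w)&\iff(w,z)=\lim(p_k-p_k')/\tau_k,
\end{align*}
where in the last line $\tau_k\downarrow0$ and $p_k,p_k'\in\gph F$ tend to $(\ox,\ov)$. All three graphs are closed cones, and the last one is symmetric about the origin. We put $\Ker F:=F^{-1}(0)$. The inverse $F^{-1}$ is {\em isolated calm} at $\ov$ for $\ox$ if, for some $\kappa$, all $(x,v)\in\gph F$ near $(\ox,\ov)$ satisfy $\|x-\ox\|\le\kappa\|v-\ov\|$. By the Levy--Rockafellar criterion \cite{DR09}, this is equivalent to $\Ker DF(\ox|\ov)=\{0\}$.

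Let $\ph$ be proper, l.s.c., and convex, and let $\ov\in\partial\ph(\ox)$. Its generalized Hessian is $\partial^2\ph:=D^*\partial\ph$. It satisfies the {\em quadratic growth condition} at $\ox$ for $\ov$ if, for some $\kappa>0$,
\[
\ph(x)\ge\ph(\ox)+\la\ov,x-\ox\ra+\kappa\, d(x;\partial\ph^*(\ov))^2\quad\text{for $x$ near $\ox$}.
\]
By \cite[Lemma~3.1]{NP26},
\begin{equation}\label{eq:Tan}
T_{\partial\ph^*(\ov)}(\ox)\subset\Ker D\partial\ph(\ox|\ov)\quad\text{and}\quad T_{\partial\ph(\ox)}(\ov)\subset D\partial\ph(\ox|\ov)(0).
\end{equation}
The first inclusion is an equality under quadratic growth of $\ph$ at $\ox$ for $\ov$. The second is an equality under quadratic growth of $\ph^*$ at $\ov$ for $\ox$.

After a translation and the subtraction of an affine function, we may assume that $\ox=\ov=0$ and $\ph(0)=0$. We call such a function {\em normalized}, and we omit the base point from its derivatives. For a normalized function, both $\ph$ and $\ph^*$ are nonnegative and vanish at $0$.

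We shall work in Minty's coordinates
\[
J(w,z):=(w+z,\,w-z),\qquad\text{for which}\quad4\la z,w\ra=\|w+z\|^2-\|w-z\|^2.
\]
Let $\mathcal F(\XX)$ be the set of $\mathcal C^1$ functions $f$ with $f(0)=0$, $\nabla f(0)=0$, and $\nabla f$ nonexpansive. Proximal mappings are exactly the nonexpansive gradients of convex functions \cite{M65}. Hence the relation $\nabla f=2\,{\rm prox}_\ph-I$, which is the same as
\[
\gph\nabla f=J(\gph\partial\ph),
\]
is a bijection between normalized functions and $\mathcal F(\XX)$. We call $f$ the {\em potential} of $\ph$. Since $J/\sqrt2$ is orthogonal, we have, with $u=w+z$,
\begin{align}
z\in D\partial\ph(w)&\iff w-z\in D\nabla f(0)(u),\notag\\
z\in D_*\partial\ph(w)&\iff w-z\in D_*\nabla f(0)(u),\notag\\
z\in\partial^2\ph(w)&\iff z-w\in D^*\nabla f(0)(-u)=\partial\la-u,\nabla f\ra(0).\label{eq:Scal}
\end{align}
The last equality is the scalarization formula \cite[Proposition~9.24]{RW98}.

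Let $\mathcal B$ be the set of limits of Jacobians of ${\rm prox}_\ph=(I+\nabla f)/2$ along differentiability points tending to $0$. Its members are symmetric and satisfy $0\preceq Q\preceq I$. Put $L_Q:=\{(w,z)\,|\,w=Q(w+z)\}$. The strict graphical derivative of a Lipschitz mapping lies between its limiting Jacobians and their convex hull, and so does the coderivative after transposition \cite[Theorem~9.62]{RW98}. Therefore
\begin{equation}\label{eq:Sand}
\bigcup_{Q\in\mathcal B}L_Q\ \subset\ \gph H\ \subset\bigcup_{Q\in\conv\mathcal B}L_Q\qquad\text{for }H=\partial^2\ph\text{ and }H=D_*\partial\ph.
\end{equation}
The subspaces on the left are those studied by Gfrerer and Outrata \cite{GO22}.

Finally, $\mathcal H(\XX)$ denotes the set of $h\in\mathcal F(\XX)$ that are positively homogeneous of degree $2$. It contains the potentials of all normalized functions with that homogeneity. It is convex, and by the Arzel\`a--Ascoli theorem it is compact for the norm $\|h\|:=\max_{\|u\|=1}\|\nabla h(u)\|$.

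\section{Limiting zero-product property of second-order derivatives}

We first state the rules for an abstract cone.

\begin{Definition}[Limiting zero-product property]
A closed cone $E\subset\XX\times\XX$ is positive semidefinite if $\la z,w\ra\ge0$ for all $(w,z)\in E$. It has the limiting zero-product property if
\[
(w_k,z_k)\in E,\quad\la z_k,w_k\ra\to0,\quad s_k,t_k\in[0,1],\quad(t_kw_k,s_kz_k)\to(w,z)
\]
imply $(w,z)\in E$. It has the signed limiting zero-product property if the same holds for $s_k,t_k\in[-1,1]$.
\end{Definition}

Each of these properties passes from a graph to its traces. Constant sequences give back \eqref{eq:ZP}.

\begin{Theorem}[Quantitative zero-product property]\label{thm:Nec}
Let $\ph$ be normalized, let $H$ be one of $D\partial\ph$, $\partial^2\ph$, $D_*\partial\ph$, and let $z\in H(w)$. Then
\begin{equation}\label{eq:Quant}
d\big((tw,sz);\gph H\big)^2\le2\la z,w\ra
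\end{equation}
for all $s,t\in[0,1]$ in the first case, and for all $s,t\in[-1,1]$ in the other two. Consequently, all three graphs are positive semidefinite, the first has the limiting zero-product property, and the other two have the signed one. Moreover, $\gph\partial^2\ph$ and $\gph D_*\partial\ph$ contain the same pairs with $\la z,w\ra=0$.
\end{Theorem}

\begin{proof}
{\bf Case I:} $H=D\partial\ph$. We use Carlier's form of the Fenchel--Young inequality \cite{C23} and recall its proof. Given $p,q\in\XX$, put $x':={\rm prox}_\ph(p+q)$ and $v':=p+q-x'\in\partial\ph(x')$. Adding $\ph(p)\ge\ph(x')+\la v',p-x'\ra$ and $\ph^*(q)\ge\la q,x'\ra-\ph(x')$ gives
\[
\ph(p)+\ph^*(q)-\la q,p\ra\ge\la v'-q,p-x'\ra=\tfrac12\|(p,q)-(x',v')\|^2.
\]
Take $(p,q)=(tx,sv)$ with $v\in\partial\ph(x)$. By convexity and normalization, $\ph(tx)\le\ph(x)$, $\ph^*(sv)\le\ph^*(v)$, and $\ph(x)+\ph^*(v)=\la v,x\ra\ge0$. Hence
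\begin{equation}\label{eq:Car}
d\big((tx,sv);\gph\partial\ph\big)^2\le2\la v,x\ra.
\end{equation}
Now choose $\tau_k\downarrow0$ and $(w_k,z_k)\to(w,z)$ with $\tau_k(w_k,z_k)\in\gph\partial\ph$. By \eqref{eq:Car}, there are points $\tau_k(w_k',z_k')\in\gph\partial\ph$ with $\|(w_k',z_k')-(tw_k,sz_k)\|^2\le2\la z_k,w_k\ra$. The sequence $(w_k',z_k')$ is bounded, and its cluster points lie in $\gph H$. This proves \eqref{eq:Quant}.

{\bf Case II:} $H=\partial^2\ph$ or $H=D_*\partial\ph$. By \eqref{eq:Sand}, $w=Q(w+z)$ for some $Q\in\conv\mathcal B$. Then $(I-Q)w=Qz$, and so
\[
\la(I-Q)w,w\ra+\la Qz,z\ra=\la Qz,w+z\ra=\la z,w\ra.
\]
For fixed $w$ and $z$, the left side is affine in $Q$. Hence some $Q'\in\mathcal B$ satisfies
\[
\la(I-Q')w,w\ra+\la Q'z,z\ra\le\la z,w\ra.
\]
Let $u':=tw+sz$. The point $(Q'u',u'-Q'u')\in L_{Q'}$ differs from $(tw,sz)$ by $(-r,r)$, where $r:=t(I-Q')w-sQ'z$. In an orthonormal eigenbasis of $Q'$, with eigenvalues $\lambda_i\in[0,1]$, convexity of the square gives
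\[
\|r\|^2=\sum_i\big((1-\lambda_i)tw_i-\lambda_isz_i\big)^2\le\sum_i\big((1-\lambda_i)w_i^2+\lambda_iz_i^2\big)\le\la z,w\ra.
\]
Since $L_{Q'}\subset\gph H$, this proves \eqref{eq:Quant}. If $\la z,w\ra=0$, the choice $s=t=1$ gives $(w,z)\in L_{Q'}$, and $L_{Q'}$ lies in both graphs.
\end{proof}

\begin{Example}[The limiting property is a new rule]\label{ex:New}
In $\XX=\R^2$, let $w_k=e_1$ and $z_k=k^{-1}e_1+ke_2$. Let $E$ be the union of the rays through the pairs $(w_k,z_k)$, $k\ge1$, and the ray through $(0,e_2)$. This cone is closed and positive semidefinite. Its zero-product pairs form the last ray, so it satisfies \eqref{eq:ZP}. However, $\la z_k,w_k\ra\to0$ and $(w_k,z_k/k)\to(e_1,e_2)$. Thus every subgradient graphical derivative whose graph contains $E$ also contains $(e_1,e_2)\notin E$.
\end{Example}

The following form of the property is the one that arises in the constructions.

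\begin{Lemma}[Unbounded factors]\label{lem:Fac}
Let $E$ be a positive semidefinite closed cone with the limiting zero-product property. Suppose that $(w_k,z_k)\in E$ and
\begin{equation}\label{eq:Fac}
s_k,t_k\ge0,\qquad(t_kw_k,s_kz_k)\to(w,z),\qquad(t_k-s_k)^2\la z_k,w_k\ra\to0.
\end{equation}
Then $(w,z)\in E$.
\end{Lemma}

\begin{proof}
Put $m_k:=\max\{s_k,t_k\}$. If $m_k=0$ infinitely often, then $(w,z)=0\in E$. Otherwise, multiply $(w_k,z_k)$ by $m_k$ and divide $s_k,t_k$ by $m_k$. This preserves \eqref{eq:Fac} and makes $\max\{s_k,t_k\}=1$. Along a subsequence, $s_k\to s$ and $t_k\to t$. If $s=t=1$, then $(w_k,z_k)\to(w,z)$, and we use closedness. If $s\ne t$, then $\la z_k,w_k\ra\to0$, and we use the limiting zero-product property.
\end{proof}

\section{Completeness of the limiting zero-product property}

To realize a cone, we choose a family of homogeneous model functions and build a function that drifts slowly through the family as its argument tends to $0$. This way of prescribing blow-ups is borrowed from the theory of subharmonic and plurisubharmonic functions \cite{A09,K91}. The difficulty here is to find models whose traces stay inside the given cone, even in degenerate limits.

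\begin{Lemma}[Slow sequences]\label{lem:Slow}
Let $\Omega$ be a nonempty compact connected subset of a normed space, and let $\sigma>0$. There exist a sequence $(\omega_k)_{k\ge0}$ in $\Omega$ whose set of cluster points is $\Omega$, and positive numbers $1=\ve_0\ge\ve_1\ge\cdots$ tending to $0$, such that the points $\tilde\omega_k:=(1-\ve_k)\omega_k$ satisfy
\[
\|\tilde\omega_{k+1}-\tilde\omega_k\|\le\sigma\ve_{k+1}\quad\text{for all }k.
\]
\end{Lemma}

\begin{proof}
Let $M:=\max_{\omega\in\Omega}\|\omega\|$ and choose $\rho\in(0,1)$ with $M(1-\rho)\le\sigma\rho/2$. We build the sequence in finite blocks $j=0,1,\dots$, each starting with the last point of the previous one. By compactness and connectedness, block $j$ can be chosen $\rho^j$-dense in $\Omega$, with steps of length at most $\sigma\rho^{j+1}/2$. Put $\ve_k:=\rho^j$ for $k$ in block $j$. For such $k$,
\[
\|\tilde\omega_{k+1}-\tilde\omega_k\|\le\|\omega_{k+1}-\omega_k\|+M(\ve_k-\ve_{k+1})\le\sigma\rho^{j+1}\le\sigma\ve_{k+1}.\qedhere
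\]
\end{proof}

In a space $\WW$, fix a smooth $\chi:\WW\to[0,1]$ that equals $1$ for $\|\xi\|\le0.6$ and $0$ for $\|\xi\|\ge0.9$. Put $\chi_k(\xi):=\chi(2^k\xi)$ and $U_k:=\{\xi\,|\,2^{-k-1}\le\|\xi\|\le2^{-k}\}$.

\begin{Lemma}[Prescribing the graphical derivative]\label{lem:GlueD}
Let $\Omega\subset\mathcal H(\WW)$ be nonempty, compact, and connected. There is a normalized strictly convex $\mathcal C^1$ function $\ph:\WW\to\R$ such that
\begin{equation}\label{eq:Union}
J(\gph D\partial\ph)=\bigcup_{h\in\Omega}\gph\nabla h.
\end{equation}
\end{Lemma}

\begin{proof}
Let $C:=2\|\nabla\chi\|_\infty+\|\nabla^2\chi\|_\infty$, and take $h_k,\ve_k,\tilde h_k$ from Lemma~\ref{lem:Slow} with $\sigma=1/(2C)$. Put $\Delta_k:=\tilde h_{k+1}-\tilde h_k$. Define $f:=\tilde h_k+\chi_k\Delta_k$ on $U_k$, and $f:=0$ at the origin and outside the unit ball. Near the sphere of radius $2^{-k}$ we have $f=\tilde h_k$, and $\tilde h_0=0$. Hence $\nabla f$ is locally Lipschitz away from $0$.

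By homogeneity, $\|\nabla\Delta_k(\xi)\|\le\|\Delta_k\|\|\xi\|$ and $|\Delta_k(\xi)|\le\|\Delta_k\|\|\xi\|^2$. The product rule gives, almost everywhere on $U_k$,
\begin{equation}\label{eq:Hess}
\|\nabla^2f\|\le\|(1-\chi_k)\nabla^2\tilde h_k+\chi_k\nabla^2\tilde h_{k+1}\|+C\|\Delta_k\|\le1-\ve_{k+1}/2.
\end{equation}
It also gives
\begin{equation}\label{eq:Close}
\sup_{\xi\in U_k}\|\nabla f(\xi)-\nabla h_k(\xi)\|/\|\xi\|\to0\quad\text{as }k\to\infty.
\end{equation}
Since $f(\xi)=O(\|\xi\|^2)$ and $\nabla f(\xi)=O(\|\xi\|)$, the function $f$ is $\mathcal C^1$. By \eqref{eq:Hess}, $\|\nabla f(\xi)-\nabla f(\xi')\|<\|\xi-\xi'\|$ for $\xi\ne\xi'$. Thus $f$ is the potential of a normalized $\ph$, and $\la v-v',x-x'\ra>0$ for any two distinct points of $\gph\partial\ph$. Moreover, $x\in\partial\ph(x)$ for $\|x\|\ge1/2$. Hence $\ph$ is finite, strictly convex, and $\mathcal C^1$.

Suppose that $(\xi_j,\nabla f(\xi_j))/\tau_j\to(u,r)$ with $\tau_j\downarrow0$. If $u=0$, then $r=0$. Otherwise $\xi_j\in U_{k_j}$ with $k_j\to\infty$, and along a subsequence $h_{k_j}\to h\in\Omega$. Then \eqref{eq:Close} gives $r=\nabla h(u)$. Conversely, let $h\in\Omega$ and $u\ne0$. Choose $k_j\to\infty$ with $h_{k_j}\to h$, and put $\tau_j:=2^{-k_j}/\|u\|$. Then $\nabla f(\tau_ju)/\tau_j\to\nabla h(u)$. This proves \eqref{eq:Union}.
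\end{proof}

The other two derivatives are not controlled by an estimate like \eqref{eq:Close}, so their models must be explicit. We use functions with two quadratic pieces. The kink between the pieces lets a generalized Hessian contain a ray without its opposite.

\begin{Lemma}[Prescribing the generalized Hessian]\label{lem:GlueH}
Let $\Theta$ be a nonempty compact connected set of pairs $(R,\nu)$, where $R$ is a symmetric operator on $\WW$, $\nu\in\WW$, and $\|R\pm\nu\nu^T\|\le1$. Suppose that $\dim\WW\ge2$ or that every $\nu$ is $0$. There is a normalized strictly convex $\mathcal C^1$ function $\ph:\WW\to\R$ for which $z\in\partial^2\ph(w)$ if and only if, with $u=w+z$,
\begin{equation}\label{eq:Kink}
\begin{gathered}
w-z=(R+\vartheta\nu\nu^T)u\quad\text{for some }(R,\nu)\in\Theta\text{ and }\vartheta\in[-1,1]\\
\text{such that}\quad|\vartheta|=1\ \text{ or }\ \la\nu,u\ra\ge0.
\end{gathered}
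\end{equation}
If every $\nu$ is $0$, then also $D_*\partial\ph=\partial^2\ph$.
\end{Lemma}

\begin{proof}
Take $\omega_k=(R_k,\nu_k)$, $\ve_k$, and $\tilde\omega_k=(\tilde R_k,\tilde\nu_k)$ from Lemma~\ref{lem:Slow}, with $\sigma$ small. Define $(R(\xi),\nu(\xi)):=\tilde\omega_k+\chi_k(\xi)(\tilde\omega_{k+1}-\tilde\omega_k)$ on $U_k$, and let this pair be $0$ elsewhere. Put
\[
q(\xi):=\tfrac12\la R(\xi)\xi,\xi\ra,\qquad\ell(\xi):=\la\nu(\xi),\xi\ra,\qquad f:=q-\tfrac12\ell\,|\ell|.
\]
The functions $q$ and $\ell$ are smooth away from $0$. Since $\|\nu_k\|\le1$, we have on $U_k$
\begin{equation}\label{eq:Est}
\nabla^2q=\tilde R_k+O(\sigma\ve_{k+1}),\qquad\nabla\ell=\tilde\nu_k+O(\sigma\ve_{k+1}),\qquad\ell\,\nabla^2\ell=O(\sigma\ve_{k+1}),
\end{equation}
with constants independent of $k$ and $\sigma$. Further, $\nabla f=\nabla q-|\ell|\nabla\ell$, and almost everywhere
\[
\nabla^2f=\nabla^2q-\sgn(\ell)\nabla\ell\,\nabla\ell^T-|\ell|\nabla^2\ell.
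\]
For $|\vartheta|\le1$ we have $\|\tilde R_k+\vartheta\tilde\nu_k\tilde\nu_k^T\|\le1-\ve_k$. For small $\sigma$, it follows that $\|\nabla^2f\|\le1-\ve_{k+1}/2$ almost everywhere on $U_k$. As in Lemma~\ref{lem:GlueD}, $f$ is the potential of a finite, strictly convex $\mathcal C^1$ function $\ph$.

By \eqref{eq:Scal}, we must compute $\partial\zeta(0)$ for
\[
\zeta:=\la-u,\nabla f\ra=-\la u,\nabla q\ra+|\ell|\,m,\qquad m:=\la u,\nabla\ell\ra.
\]
This set consists of $\widehat\partial\zeta(0)$ and the limits of regular subgradients at points $\xi\to0$, $\xi\ne0$. If $\ell(\xi)\ne0$, then $\zeta$ is smooth near $\xi$, with
\[
\nabla\zeta=-\nabla^2q\,u+\sgn(\ell)\,m\nabla\ell+|\ell|\nabla^2\ell\,u.
\]
If $\ell(\xi)=0$ and $\xi\ne0$, then $\zeta(\xi+p)-\zeta(\xi)=-\la\nabla^2q\,u,p\ra+m|\la\nabla\ell,p\ra|+o(\|p\|)$. In this case
\[
\widehat\partial\zeta(\xi)=-\nabla^2q\,u+[-1,1]\,m\nabla\ell\ \text{ if }m\ge0,\qquad\widehat\partial\zeta(\xi)=\emptyset\ \text{ if }m<0.
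\]
By \eqref{eq:Est}, every limit of such subgradients equals $-(R+\vartheta\nu\nu^T)u$ with $(R,\nu,\vartheta)$ as in \eqref{eq:Kink}.

Conversely, let $(R,\nu)=\lim\omega_{k_j}$ with $k_j\to\infty$. If $\la\nu,u\ra=0$, any regular subgradients at points of $U_{k_j}$ tend to $-Ru$; they exist by Rademacher's theorem. Let $\la\nu,u\ra\ne0$. On the sphere of radius $2^{-k_j}$ we have $\ell=\la\tilde\nu_{k_j},\cdot\ra$, which for large $j$ takes both signs and the value $0$. The points with $\ell\ne0$ yield $\vartheta=\pm1$. If $\la\nu,u\ra>0$, the points with $\ell=0$ yield every $\vartheta\in[-1,1]$.

Next let $r\in\widehat\partial\zeta(0)$, and fix any $(R,\nu)=\lim\omega_{k_j}$. On the same spheres, $\nabla f(\xi)=\tilde R_{k_j}\xi-|\la\tilde\nu_{k_j},\xi\ra|\tilde\nu_{k_j}$. Hence
\[
\la r+Ru,p\ra\le\la\nu,u\ra\,|\la\nu,p\ra|\quad\text{for all }p\in\WW.
\]
This forces $\la\nu,u\ra\ge0$ and $r+Ru\in[-1,1]\la\nu,u\ra\nu$. So $r$ also has the required form, and \eqref{eq:Kink} is proved.

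Finally, suppose that every $\nu$ is $0$. Each $R$ is then a limit of Hessians of $f$, so $\gph\partial^2\ph\subset\gph D_*\partial\ph$ by \eqref{eq:Sand}. For the reverse inclusion, take $\xi\in U_k$ and $\|\xi'\|\le\|\xi\|$, and fix $N\ge1$. By \eqref{eq:Est} and $\tilde R_{k+1}-\tilde R_k\to0$, we have $\nabla^2f=R_k+o(1)$ as $k\to\infty$ on the part of the segment $[\xi,\xi']$ outside the ball of radius $2^{-N}\|\xi\|$. The remaining part is at most a fraction $2^{2-N}$ of the segment, and $\nabla f$ is nonexpansive. As $N$ is arbitrary,
\[
\nabla f(\xi)-\nabla f(\xi')=R_k(\xi-\xi')+o(\|\xi-\xi'\|)\quad\text{uniformly as }k\to\infty.
\]
Thus every element of $D_*\nabla f(0)(u)$ equals $Ru$ for some $(R,0)\in\Theta$.
\end{proof}

We now introduce the basic models. Given $(w,z)$ with $c:=\la z,w\ra\ge0$, define
\begin{equation}\label{eq:Ray}
\alpha(tw):=\tfrac c2t^2\quad(t\ge0),\qquad\beta(sz):=\tfrac c2s^2\quad(s\ge0),
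\end{equation}
and let both functions be $+\infty$ off these rays. This is unambiguous, since $c=0$ if $w=0$ or $z=0$. Both functions are normalized and positively homogeneous of degree $2$. All four numbers $\alpha(w)$, $\alpha^*(z)$, $\beta(z)$, $\beta^*(w)$ equal $c/2$, so
\begin{equation}\label{eq:Through}
z\in\partial\alpha(w)\quad\text{and}\quad z\in\partial\beta^*(w).
\end{equation}
The functions $\alpha$ and $\beta^*$ are one-sided analogues of the Friedrichs and Kre\u{\i}n extensions of the assignment $w\mapsto z$. We can now prove the main result.

\begin{Theorem}[Characterization of traces]\label{thm:Main}
Let $n=\dim\XX\ge1$ and $E\subset\XX\times\XX$. Consider all proper l.s.c. convex functions $\ph$ on Euclidean spaces $\WW\supset\XX$, and all points of $\gph\partial\ph$.
\begin{itemize}
\item[{\bf(i)}] $E$ is the trace on $\XX$ of some $D\partial\ph$ if and only if $E$ is a positive semidefinite closed cone with the limiting zero-product property.
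\item[{\bf(ii)}] $E$ is the trace on $\XX$ of some $\partial^2\ph$ if and only if $E$ is a positive semidefinite closed cone with the signed limiting zero-product property.
\item[{\bf(iii)}] $E$ is the trace on $\XX$ of some $D_*\partial\ph$ if and only if $E$ is as in {\bf(ii)} and $E=-E$.
\end{itemize}
One can take $\ph$ finite, strictly convex, and $\mathcal C^1$, with $\dim\WW=n+1$ in {\bf(i)} and $\dim\WW=2n+1$ in {\bf(ii)} and {\bf(iii)}.
\end{Theorem}

\begin{proof}
The conditions are necessary by Theorem~\ref{thm:Nec} and the symmetry of $\gph D_*\partial\ph$.

{\bf Sufficiency in (i).} Let $\WW:=\XX\times\R$. For $(w,z)\in E$, with $c,\alpha,\beta$ as in \eqref{eq:Ray}, define
\[
\psi(x,y):=\max\Big\{\min_{\|x'-x\|\le y}\alpha(x'),\ \beta^*(x)\Big\},
\]
where an empty minimum is $+\infty$. This function is l.s.c., convex, normalized, and positively homogeneous of degree $2$. We have $\psi(x,y)\ge\beta^*(x)$, with equality at $(w,0)$. So \eqref{eq:Through} gives
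\begin{equation}\label{eq:In}
(z,0)\in\partial\psi(w,0).
\end{equation}
We claim that whenever $(v,\eta)\in\partial\psi(x,y)$, there are $s,t\ge0$ with
\begin{equation}\label{eq:Key}
\|x-tw\|\le y,\qquad\|v-sz\|\le-\eta,\qquad\tfrac c2(t^2+s^2)\le\la v,x\ra.
\end{equation}
Both $\psi(x,y)$ and $\psi^*(v,\eta)$ are finite. The definition of $\psi$ gives $t\ge0$ with $\|x-tw\|\le y$ and $\psi(x,y)\ge\frac c2t^2$. Next, $\psi(x',y')=\beta^*(x')$ whenever $\|x'\|\le y'$. Taking $x'=0$ and $y'\to\infty$ shows that $\eta\le0$. Taking $y'=\|x'\|$ and using Fenchel duality, we get
\[
\psi^*(v,\eta)\ge\sup_{x'}\big\{\la v,x'\ra-|\eta|\|x'\|-\beta^*(x')\big\}=\min_{\|v'-v\|\le|\eta|}\beta(v').
\]
This gives $s\ge0$ with $\|v-sz\|\le-\eta$ and $\psi^*(v,\eta)\ge\frac c2s^2$. Since $\psi(x,y)+\psi^*(v,\eta)=\la v,x\ra+\eta y\le\la v,x\ra$, the claim follows.

Let $\Omega_0\subset\mathcal H(\WW)$ be the closure of the set of potentials of these functions $\psi$, as $(w,z)$ runs through $E$. Take $h\in\Omega_0$ and a point $((x,y),(v,\eta))$ of $J^{-1}(\gph\nabla h)$. It is a limit of points $((x_k,y_k),(v_k,\eta_k))$ that satisfy \eqref{eq:Key} for some $(w_k,z_k)\in E$ and $s_k,t_k\ge0$. In particular, the last component $y-\eta$ of $\nabla h$ is nonnegative. If $y=\eta=0$, then $(t_kw_k,s_kz_k)\to(x,v)$ and
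\[
0\le\tfrac12(t_k-s_k)^2\la z_k,w_k\ra\le\la v_k,x_k\ra-\la s_kz_k,t_kw_k\ra\to0.
\]
In that case Lemma~\ref{lem:Fac} gives $(x,v)\in E$.

It remains to make the family connected. Let $h_\circ\in\Omega_0$ be the potential that belongs to $(w,z)=(0,0)$. For it, \eqref{eq:Key} gives $\|x\|\le y$ and $\|v\|\le-\eta$. So the last component of $\nabla h_\circ$ is positive except at the origin. The set
\[
\Omega:=\{(1-\lambda)h+\lambda h_\circ\,|\,h\in\Omega_0,\ \lambda\in[0,1]\}
\]
is compact and connected. For a member with $\lambda>0$, the last component of the gradient is again positive except at the origin, so this member contributes only $(0,0)$ to the trace. By \eqref{eq:In} and the preceding paragraph, the members with $\lambda=0$ together contribute exactly $E$. Lemma~\ref{lem:GlueD} now gives the required function.

{\bf Sufficiency in (ii) and (iii).} Let $\XX':=\XX\oplus\R e$, with $e$ a unit vector orthogonal to $\XX$. Put $\WW:=\XX'\times\XX$, and embed $\XX$ in $\WW$ by $x\mapsto(x,x)/\sqrt2$. To $(w,z)\in E$, with $c=\la z,w\ra$, associate
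\begin{equation}\label{eq:aa}
a:=\frac{w}{\sqrt{\|w\|^2+c}},\qquad a':=\frac{z}{\sqrt{\|z\|^2+c}},
\end{equation}
where $0/0:=0$. Let $P_0$ be the closure of the set of these pairs, and put
\[
P:=\{(1-\lambda)(a,a')+\lambda(e,0)\,|\,(a,a')\in P_0,\ \lambda\in[0,1]\}.
\]
This set is compact and connected, and its members satisfy $\|a\|,\|a'\|\le1$. For $(a,a')\in P$, let $\gamma:=1-\|a\|^2$ and
\[
R:=(2aa^T-I)\oplus(I-2a'a'^T),\qquad\nu:=\begin{cases}(\sqrt\gamma\,a,0)&\text{in case {\bf(ii)}},\\0&\text{in case {\bf(iii)}}.\end{cases}
\]
Since $0\le(2\pm\gamma)(1-\gamma)\le2$, we have $\|R\pm\nu\nu^T\|\le1$. Apply Lemma~\ref{lem:GlueH} to the set of these pairs, and write $\theta=\vartheta/2$. The resulting trace consists of the pairs $(x,v)\in\XX\times\XX$ such that, with $u=x+v$,
\begin{equation}\label{eq:Tr}
x=\tau a,\quad v=\tau'a',\qquad\text{where}\quad\tau:=(1+\theta\gamma)\la a,u\ra,\quad\tau':=\la a',u\ra,
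\end{equation}
for some $(a,a')\in P$ and some allowed $\theta$. In case {\bf(iii)}, only $\theta=0$ is allowed. In case {\bf(ii)}, $|\theta|\le\frac12$, and $|\theta|<\frac12$ is allowed only if $\sqrt\gamma\la a,u\ra\ge0$.

Every $(w,z)\in E$ satisfies \eqref{eq:Tr} with the vectors \eqref{eq:aa} and $\theta=0$, and $\la a,w+z\ra\ge0$. Hence the trace contains $E$.

Conversely, suppose that \eqref{eq:Tr} holds. If $(a,a')$ comes from some $\lambda>0$, then $a\notin\XX$ and $\|a'\|<1$. The first fact gives $x=0$. Then $v=\la a',v\ra a'$, and the second fact gives $v=0$.

So let $(a,a')\in P_0$. It is the limit of the vectors \eqref{eq:aa} for some $(w_k,z_k)\in E$, with $c_k:=\la z_k,w_k\ra$. For large $k$, put
\[
t_k:=\frac{\tau}{\sqrt{\|w_k\|^2+c_k}},\qquad s_k:=\frac{\tau'}{\sqrt{\|z_k\|^2+c_k}}.
\]
These are well defined: if $\tau\ne0$, then $a\ne0$, so $w_k\ne0$ eventually, and likewise for $\tau'$. We have $(t_kw_k,s_kz_k)\to(x,v)$, $c_kt_k^2\to\tau^2\gamma$, and $c_ks_k^2\to\tau'^2(1-\|a'\|^2)$. On the other hand, \eqref{eq:Tr} gives two expressions for $\bar c:=\la v,x\ra$:
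\[
\bar c=\la v,u\ra-\|v\|^2=\tau'^2(1-\|a'\|^2),\qquad\bar c=\la x,u\ra-\|x\|^2=\varrho\,\tau^2\gamma,\quad\varrho:=\frac{1+\theta\gamma-\theta}{1+\theta\gamma}>0.
\]
Therefore
\begin{equation}\label{eq:Three}
c_ks_k^2\to\bar c,\qquad c_ks_kt_k\to\bar c,\qquad c_kt_k^2\to\bar c/\varrho.
\end{equation}

Suppose that $\bar c=0$, and put $m_k:=\max\{|s_k|,|t_k|\}$. The pairs $m_k(w_k,z_k)\in E$ have products $m_k^2c_k\to0$. The signed limiting zero-product property, with the factors $t_k/m_k$ and $s_k/m_k$, gives $(x,v)\in E$.

Suppose that $\bar c>0$. Then $\gamma>0$. The square of the middle sequence in \eqref{eq:Three} is the product of the other two, so $\varrho=1$, that is, $\theta=0$. It follows that $s_k/t_k\to1$ and $(x,v)=\lim t_k(w_k,z_k)$. In case {\bf(ii)}, $\theta=0$ requires $\la a,u\ra\ge0$, so $t_k\ge0$. In case {\bf(iii)}, the sign of $t_k$ does not matter, because $E=-E$. In both cases $(x,v)\in E$.
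\end{proof}

\begin{Remark}[The dimensions]
Take $E=\{(0,0)\}$. Since $\nabla f$ is Lipschitz, $\gph D\partial\ph$ contains a pair with $w+z=u$ for every $u$. So $\dim\WW=n$ is impossible in {\bf(i)}. In {\bf(ii)} and {\bf(iii)}, the graph contains a subspace $L_Q$ of dimension $\dim\WW$. Its intersection with $\XX\times\XX$ has dimension at least $2n-\dim\WW$, so $\dim\WW\ge2n$ is necessary.
\end{Remark}

The next result shows that, for the graphical derivative, no additional implications between pairs appear in a fixed dimension $n\ge2$.

\begin{Theorem}[All pairs forced by a given set]\label{thm:Hull}
Let $\dim\XX\ge2$, and let $A\subset\XX\times\XX$ be a nonempty set on which $\la z,w\ra\ge0$. For a pair $(w,z)$, the following are equivalent:
\begin{itemize}
\item[{\bf(i)}] Every normalized $\ph$ on $\XX$ with $A\subset\gph D\partial\ph$ satisfies $z\in D\partial\ph(w)$.
\item[{\bf(ii)}] Condition \eqref{eq:Fac} holds for some $(w_k,z_k)\in A$ and some $s_k,t_k$.
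\end{itemize}
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:Nec} and Lemma~\ref{lem:Fac} give [{\bf(ii)}$\Rightarrow${\bf(i)}]. Suppose that {\bf(i)} holds. By \eqref{eq:Through}, Lemma~\ref{lem:GlueD} with $\Omega=\mathcal H(\XX)$ produces a graph that contains $A$. Hence $\la z,w\ra\ge0$. We may assume $(w,z)\ne0$, since otherwise $s_k=t_k=0$ will do. Then $(u,r):=J(w,z)$ satisfies $\|r\|\le\|u\|$ and $u\ne0$. For $0<\delta<\|u\|$, put
\[
M_\delta:=\{r'\,|\,\|r'\|\le\|u\|,\ \|r'-r\|\ge\delta\},\qquad\Omega_\delta:=\{h\in\mathcal H(\XX)\,|\,\nabla h(u)\in M_\delta\}.
\]
The set $M_\delta$ is connected. Indeed, moving straight away from $r$ joins each of its points to the sphere of radius $\|u\|$. It meets that sphere in a cap or in the whole sphere, and both are connected when $\dim\XX\ge2$. By \eqref{eq:Through}, the continuous mapping $h\mapsto\nabla h(u)$ sends the compact set $\Omega_\delta$ onto $M_\delta$. Its fibers are convex, so $\Omega_\delta$ is connected.

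Lemma~\ref{lem:GlueD}, applied to $\Omega_{1/k}$ for large $k$, gives a graph that omits $(w,z)$. By {\bf(i)}, this graph omits some $(w_k,z_k)\in A$. Let $c_k,\alpha_k,\beta_k$ be as in \eqref{eq:Ray} for this pair. By \eqref{eq:Through}, the potentials of $\alpha_k$ and $\beta_k^*$ both lie outside $\Omega_{1/k}$, so their gradients at $u$ tend to $r$. Hence there are points
\[
(t_kw_k,v_k)\in\gph\partial\alpha_k\quad\text{and}\quad(x_k,s_kz_k)\in\gph\partial\beta_k^*,\qquad s_k,t_k\ge0,
\]
that both tend to $(w,z)$. Euler's identity for $\alpha_k$ and $\beta_k$ gives $c_kt_k^2=\la v_k,t_kw_k\ra$ and $c_ks_k^2=\la s_kz_k,x_k\ra$. Thus $c_kt_k^2$, $c_ks_k^2$, and $c_ks_kt_k$ all tend to $\la z,w\ra$. Consequently $c_k(t_k-s_k)^2\to0$, which is {\bf(ii)}.
\end{proof}

The assumption $\dim\XX\ge2$ is needed. On the real line, the intermediate value theorem shows that a graph containing $(1,1)$ and $(1,3)$ contains $(1,2)$.

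We turn to the part of the graph that enters \eqref{eq:Lin}. The {\em zero-product set} of $H$ is the set of $(w,z)\in\gph H$ with $\la z,w\ra=0$.

\begin{Theorem}[Zero-product sets and kernels]\label{thm:Ker}
Let $Z\subset\XX\times\XX$ be a nonempty closed set of orthogonal pairs.
\begin{itemize}
\item[{\bf(i)}] $Z$ is the zero-product set of $D\partial\ph$ for some normalized $\ph$ on $\XX$ if and only if $(tw,sz)\in Z$ for all $(w,z)\in Z$ and $s,t\ge0$.
\item[{\bf(ii)}] The same holds for $\partial^2\ph$ and for $D_*\partial\ph$, with $s,t\in\R$.
\end{itemize}
Consequently, $(\Ker D\partial\ph,\,D\partial\ph(0))$ can be any pair of closed cones, and $(\Ker\partial^2\ph,\,\partial^2\ph(0))$ can be any pair of closed cones that are symmetric about the origin. No other pairs occur.
\end{Theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:Nec}. For sufficiency, let $Z_1$ be the compact set of $(w,z)\in Z$ with $\|w\|,\|z\|\in\{0,1\}$. In {\bf(i)}, apply Lemma~\ref{lem:GlueD} to the compact connected family
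\[
h(u)=\tfrac\lambda2\big(\la w,u\ra_+^2-\la z,u\ra_+^2\big),\qquad(w,z)\in Z_1,\quad\lambda\in[0,1].
\]
The pair $J^{-1}(u,\nabla h(u))$ is orthogonal exactly when $\|\nabla h(u)\|=\|u\|$. For $u\ne0$, this means that $\lambda=1$ and $u=tw+sz$ with $s,t\ge0$. The pair is then $(tw,sz)$, so the zero-product set is $Z$. In {\bf(ii)}, argue in the same way with Lemma~\ref{lem:GlueH}, $R=\lambda(ww^T-zz^T)$, and $\nu=0$. To obtain given cones $C$ and $C'$, take $Z=(C\times\{0\})\cup(\{0\}\times C')$.
\end{proof}

\begin{Remark}[The converse of the zero-product property]
Let $H=D\partial\ph(\ox|\ov)$. The converse of \eqref{eq:ZP} states that $z\in H(w)$, $0\in H(w)$, and $z\in H(0)$ imply $\la z,w\ra=0$. It is proved in \cite[Theorem~3.6]{NP26} when $\ph$ is twice epi-differentiable, and when both $\ph$ and $\ph^*$ have quadratic growth.

In general it is false, even for strictly convex $\mathcal C^1$ functions. Take $C=C'=\XX$ in the last proof. The family used there contains $h=0$, so the graph contains $(w,w)$, $(w,0)$, and $(0,w)$ for every $w$.

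On the other hand, quadratic growth of just one of $\ph$ and $\ph^*$ suffices. By symmetry, assume it for $\ph$. Let $z\in H(0)$, so that $\ov+\tau_kz_k\in\partial\ph(\ox+\tau_kw_k)$ with $\tau_k\downarrow0$ and $(w_k,z_k)\to(0,z)$. For $x\in\partial\ph^*(\ov)$, monotonicity gives $\la z_k,\ox+\tau_kw_k-x\ra\ge0$, and hence $\la z,x-\ox\ra\le0$. By \eqref{eq:Tan}, $\la z,w\ra\le0$ for all $w\in\Ker H$. If also $z\in H(w)$, then $\la z,w\ra=0$.
\end{Remark}

\section{Isolated calmness and Lipschitz stability of the Lagrange system}

We return to \eqref{eq:Lag}, with $K:\XX\to\YY$ and an arbitrary proper l.s.c. convex function $g$ on $\YY$. Fix $\bar\xi=(\ox,\oy)\in\widetilde S(\bar b,\bar\mu,0)$ and define
\[
F(x,y):=\Big(\tfrac1{\bar\mu}\Phi^*(\Phi x-\bar b)+K^*y,\ -Kx+\partial g^*(y)\Big).
\]
Then $\widetilde S(\bar b,\bar\mu,v)=F^{-1}(0,v)$. The mapping $F$ is maximal monotone, as the sum of a monotone affine mapping and a subdifferential. In particular, $F^{-1}(0)$ is convex. If a maximal monotone mapping has a nonempty bounded value at a point, then that point is interior to its domain and the mapping is locally bounded there \cite[Corollary~12.38]{RW98}. Since $\gph F$ is closed, we obtain the following fact:
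\begin{equation}\label{eq:Solv}
\begin{gathered}
\text{if $\bar\xi$ is isolated in $F^{-1}(0)$, then $F^{-1}(p)\ne\emptyset$ for small $p$,}\\
\text{and }\sup\{\|\xi-\bar\xi\|\,|\,\xi\in F^{-1}(p)\}\to0\text{ as }p\to0.
\end{gathered}
\end{equation}

We first record what the zero-product rules give when both components of $F$ are perturbed. Part {\bf(i)} is implicit in the proof of \cite[Theorem~4.8]{NP26}. Theorem~\ref{thm:Nec} lets the same argument give part {\bf(ii)}; see \cite{BR24} for related criteria.

\begin{Proposition}[Kernel criteria]\label{prop:Split}
Consider the conditions
\begin{equation}\label{eq:Split}
\Ker\Phi\cap K^{-1}(\Ker H)=\{0\}\quad\text{and}\quad\Ker K^*\cap H(0)=\{0\}.
\end{equation}
\begin{itemize}
\item[{\bf(i)}] $F^{-1}$ is isolated calm at $0$ for $\bar\xi$ if and only if \eqref{eq:Split} holds for $H=D\partial g(K\ox|\oy)$.
\item[{\bf(ii)}] $F^{-1}$ is single-valued and Lipschitz near $0$ if and only if \eqref{eq:Split} holds for $H=\partial^2g(K\ox|\oy)$.
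\end{itemize}
\end{Proposition}

\begin{proof}
The property in {\bf(i)} means $\Ker DF(\bar\xi|0)=\{0\}$. The condition $\Ker D_*F(\bar\xi|0)=\{0\}$ says that, for some $\kappa$, any two points $(\xi,p)$ and $(\xi',p')$ of $\gph F$ near $(\bar\xi,0)$ satisfy $\|\xi-\xi'\|\le\kappa\|p-p'\|$. By \eqref{eq:Solv}, this is equivalent to the property in {\bf(ii)}.

These two kernels are the solution sets of \eqref{eq:Lin} with $\mu=\bar\mu$, for $H=D\partial g$ and $H=D_*\partial g$ respectively. A nonzero element of either set in \eqref{eq:Split} gives a nonzero solution $(x,0)$ or $(0,y)$. Conversely, any solution satisfies $\frac1{\bar\mu}\|\Phi x\|^2+\la y,Kx\ra=0$, and both terms are nonnegative. Hence $\Phi x=0$, $K^*y=0$, and $\la y,Kx\ra=0$. By Theorem~\ref{thm:Nec}, $Kx\in\Ker H$ and $y\in H(0)$, so \eqref{eq:Split} gives $(x,y)=0$. The last statement of Theorem~\ref{thm:Nec} shows that \eqref{eq:Split} is the same for $D_*\partial g$ and $\partial^2g$.
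\end{proof}

The parameters $(b,\mu,v)$ move the first component of $F$ only within the range of $\Phi^*$. So the necessity in Proposition~\ref{prop:Split} does not transfer directly to $\widetilde S$. The following theorem obtains it from perturbations of $v$ alone.

\begin{Theorem}[Isolated calmness without qualification conditions]\label{thm:Lag}
If $\widetilde S$ is isolated calm at $(\bar b,\bar\mu,0)$ for $(\ox,\oy)$, then
\begin{equation}\label{eq:Exact}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\}\quad\text{and}\quad\Ker K^*\cap D\partial g(K\ox|\oy)(0)=\{0\}.
\end{equation}
The converse holds if $g$ satisfies the quadratic growth condition at $K\ox$ for $\oy$. Consequently, the conditions
\begin{equation}\label{eq:NP}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\}\quad\text{and}\quad\Ker K^*\cap T_{\partial g(K\ox)}(\oy)=\{0\}
\end{equation}
are always necessary. They are also sufficient when $g$ has quadratic growth at $K\ox$ for $\oy$ and $g^*$ has it at $\oy$ for $K\ox$.
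\end{Theorem}

\begin{proof}
Let $\kappa>0$ be a calmness constant. Take $w\in\Ker\Phi$ with $Kw\in T_{\partial g^*(\oy)}(K\ox)$. There are $\tau_k\downarrow0$ and $r_k\to Kw$ with $K\ox+\tau_kr_k\in\partial g^*(\oy)$. Then
\[
(\ox+\tau_kw,\oy)\in\widetilde S\big(\bar b,\bar\mu,\tau_k(r_k-Kw)\big).
\]
Hence $\|w\|\le\kappa\|r_k-Kw\|$ for large $k$, and $w=0$.

Next take $y\in\Ker K^*\cap D\partial g(K\ox|\oy)(0)$, and put $\zeta:=(0,y)$. Then $\zeta\in\Ker DF(\bar\xi|0)$, so there are $\tau_k\downarrow0$, $\zeta_k\to\zeta$, and $p_k\to0$ with $\tau_kp_k\in F(\bar\xi+\tau_k\zeta_k)$. Fix $\ve\in(0,1/\kappa)$ and use the perturbation $v=\ve\tau_ky$. By \eqref{eq:Solv} and calmness, for large $k$ there is $\zeta_k'$ with
\[
\ve\tau_k\zeta\in F(\bar\xi+\tau_k\zeta_k')\quad\text{and}\quad\|\zeta_k'\|\le\kappa\ve\|y\|.
\]
Monotonicity of $F$ gives $\la\ve\zeta-p_k,\zeta_k'-\zeta_k\ra\ge0$. Letting $k\to\infty$, we get $\kappa\ve^2\|y\|^2\ge\ve\|y\|^2$, so $y=0$. This proves \eqref{eq:Exact}.

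Conversely, assume \eqref{eq:Exact} and quadratic growth of $g$. By \eqref{eq:Tan} and Proposition~\ref{prop:Split}, $F^{-1}$ is isolated calm at $0$ for $\bar\xi$. Any $(x,y)\in\widetilde S(b,\mu,v)$ satisfies $(u,v)\in F(x,y)$ with
\[
u=\tfrac1{\bar\mu}\Phi^*(\Phi x-\bar b)-\tfrac1\mu\Phi^*(\Phi x-b).
\]
Near the reference point, $u=O(\|b-\bar b\|+|\mu-\bar\mu|)$. Thus $\widetilde S$ is isolated calm. The statements about \eqref{eq:NP} follow from \eqref{eq:Tan}.
\end{proof}

The sufficiency of \eqref{eq:NP} is due to \cite[Theorem~4.8]{NP26}. The equivalence in \cite[Corollary~4.10]{NP26} assumes one of three qualification conditions, each of which includes or implies the second condition in \eqref{eq:NP}. Theorem~\ref{thm:Lag} derives that condition from isolated calmness and needs none of the three.

\section{Conclusion}

Positive semidefiniteness and the limiting zero-product property characterize the traces of subgradient graphical derivatives of convex functions. The signed version of the rule characterizes the traces of generalized Hessians, and together with symmetry it characterizes those of strict graphical derivatives. The kernels in the stability criteria can be arbitrary closed cones, subject only to symmetry in the Lipschitz case. Any further simplification of these cones must therefore use additional properties of the regularizer.

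We have not characterized whole graphs, which also satisfy existence statements such as \eqref{eq:Quant}. Moreover, our functions oscillate over infinitely many scales. It would be interesting to know whether Theorem~\ref{thm:Main}{\bf(ii)} remains true when both the cone and the function are required to be semialgebraic.

\end{document}
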